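\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\Cov}{\mathbf{Cov}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\poly}{\mathrm{poly}}

\title{Flip Dynamics for Counting Colorings:\\ Reaching $\Delta+1$ Deterministically in Quasi-Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a deterministic quasi-polynomial time algorithm for approximately counting the $k$-colorings of an arbitrary graph of maximum degree $\Delta$, for all fixed $k\geq\Delta+1$. Carlson and Vigoda (2025) found a metric in which the flip dynamics contracts when $k\geq1.809\Delta$ and $\Delta\geq125$, and Chen et al.\ (2025) turned this contraction into a deterministic counting algorithm. Randomized algorithms have since reached $\Delta+2$ colors, but through spectral arguments that supply no such metric. We show that spectral information is enough for derandomization. Our algorithm applies to every permissive spin system of bounded degree that is spectrally independent under softened boundary conditions, even if its total influence is unbounded. It writes the partition function as a Gaussian integral and evaluates the integral by a shallow recursion on Hermite polynomials of polylogarithmic degree. For colorings, we verify the hypothesis by extending Mizgerd's analysis of tree flips to weighted lists.
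\end{abstract}

\section{Introduction}

How many colors are needed before the colorings of a graph can be counted efficiently, and does the answer depend on access to random bits? Let $G=(V,E)$ have $n$ vertices and maximum degree at most $\Delta$, and let $Z$ be its number of proper $k$-colorings. An \emph{$\eps$-approximation} of $Z$ is a number $\widehat Z$ with $e^{-\eps}\leq\widehat Z/Z\leq e^{\eps}$. An $\mathsf{FPRAS}$ finds one with high probability in time $\poly(n/\eps)$, and an $\mathsf{FPTAS}$ does so deterministically. The natural target is $k\geq\Delta+1$, the range in which a coloring can be found greedily. For $3\leq k<\Delta$ there is no $\mathsf{FPRAS}$ unless $\mathsf{NP}=\mathsf{RP}$~\cite{GSV,GGHSV}.

For three decades, the best randomized algorithms on general graphs came from couplings of Markov chains. Jerrum~\cite{Jerrum} handled $k>2\Delta$ with the single-site Glauber dynamics. Vigoda~\cite{Vigoda} reached $k>(11/6)\Delta$ with the \emph{flip dynamics}, which exchanges the two colors on a two-colored component. After a small improvement in~\cite{CDMPP}, Carlson and Vigoda~\cite{CV} constructed a weighted Hamming metric in which the flip dynamics contracts for $k\geq1.809\Delta$ and $\Delta\geq125$.

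Deterministic algorithms followed at a distance. Correlation decay gave $k\geq2.581\Delta+1$~\cite{GK,LY}, and zero-freeness gave $k\geq2\Delta$~\cite{LSS} and then $k\geq1.998\Delta$~\cite{BBR}. Chen, Feng, Guo, Zhang, and Zou~\cite{CFGZZ} closed the gap by deriving an $\mathsf{FPTAS}$ from \emph{coupling independence}. This property says that changing one pinned color moves the distribution by $O(1)$ in expected Hamming distance, and it follows from the contraction in~\cite{CV}. Shao and Shi~\cite{SS} showed that it also implies zero-freeness.

The gap reopened in 2026. Bochner inequalities lowered the sampling threshold to about $1.741\Delta$~\cite{LO}, then $1.368\Delta$~\cite{Yang}, and then $(1+o(1))\Delta$~\c@firstofone{}\cite{Boban}. Mizgerd~\cite{Mizgerd} proved rapid mixing for all $k\geq\Delta+2$ by analyzing flips of two-colored trees; he also reports an independent proof by Shi and Shao. These arguments bound influences in $\ell_2$, whereas the deterministic methods above need bounds in $\ell_1$. We know of no published deterministic algorithm that runs in subexponential time on all graphs of large constant degree when $k/\Delta$ is close to $1$. We give one for the whole greedy range.

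\begin{theorem}\label{thm:colorings}
Fix $\Delta\geq1$ and $k\geq\Delta+1$. There are a constant $c=c(k,\Delta)$ and a deterministic algorithm that, given an $n$-vertex graph of maximum degree at most $\Delta$ and $0<\eps<1/2$, computes an $\eps$-approximation of the number of proper $k$-colorings in time
\[
\exp\bigl(O(\log^{c}(n/\eps))\bigr).
\]
The same holds for list colorings with lists $L(v)\subseteq[k]$ satisfying $|L(v)|\geq d(v)+1$.
\end{theorem}

This is not an $\mathsf{FPTAS}$, and the exponent $c$ is very large. Where coupling independence is available, the algorithm of~\cite{CFGZZ} is faster.

Theorem~\ref{thm:colorings} is an application of a general derandomization theorem. Its hypothesis is spectral independence~\cite{ALO}, strengthened so that a pinned vertex may act on a neighbor through a slightly perturbed mixture of colors. We call this \emph{robust spectral independence}; see Definition~\ref{def:robust}.

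\begin{theorem}\label{thm:general}
Fix an interaction matrix $A$, a degree bound $\Delta$, and constants $C\geq1$ and $0<\eta<1$. There is a deterministic algorithm that, given a permissive and $(C,\eta)$-robustly spectrally independent spin system with these parameters, computes an $\eps$-approximation of its partition function in time $\exp\bigl(\log^{O(1)}(n/\eps)\bigr)$.
\end{theorem}

The hypothesis does not imply coupling independence (Remark~\ref{rem:ising}). Theorem~\ref{thm:general} therefore also covers systems to which that method does not apply.

\subsection{Proof Overview}

We would like to express a random sample as a low-degree polynomial in independent random inputs, since the mean of such a polynomial can be computed exactly. Discrete spins obstruct this. If the conditional probabilities at the vertices change by amounts $\delta_v$, then about $\sum_v|\delta_v|$ spins change, and this is an $\ell_1$ quantity.

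We therefore replace the spins by real variables. Summing out a vertex $v$ leaves a strictly positive function of its neighbors; for colorings, it is the number of colors available at $v$. Positivity lets us write this function \emph{exactly} as an average of product functions that vary smoothly with a Gaussian parameter. Doing so at every vertex gives $Z=\E\,e^{\Phi(g)}$, where $g$ is a standard Gaussian vector and $\Phi$ is a sum of local analytic terms. We eliminate the vertices in a constant number of well-separated layers. Spectral independence then bounds the Hessian of each partial integral of $e^\Phi$, on the logarithmic scale, in the directions of the current layer.

Next we reveal $g$ in a constant number of small increments. By the Hessian bound, the drift that tilts one increment correctly is the fixed point of a contraction, so $O(\log(n/\eps))$ iterations find it. Nesting these iterations gives a formula for $\log Z$ of polylogarithmic depth, whose intermediate values are random variables. A priori we control only second derivatives. The contraction and the chain rule upgrade this to dimension-free bounds on derivatives of every order.

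Finally, we represent each random variable by the matrix of multiplication by it in the Hermite basis. The derivative bounds make these matrices nearly banded: one multiplication raises the square root of the degree by only a polylogarithmic amount. Polylogarithmic degree thus suffices for the entire formula, and the matrices have quasi-polynomial size.

Several ingredients have precedents. The drift is F\"ollmer's~\cite{Follmer,Lehec}, and the partial integrals form a Polchinski flow~\cite{BBD}. Solving forward-backward equations on short intervals appears in~\cite{Delarue}. Picard iteration is combined with Hermite expansions in~\cite{BL} and used for parallel sampling in~\cite{ACV}. Truncation bounds of a similar shape occur in the simulation of bosonic systems~\cite{Tong}.

Section~\ref{sec:prelim} contains the definitions and the results we quote. Section~\ref{sec:representation} constructs the Gaussian integral. Section~\ref{sec:integration} evaluates it and proves both theorems. The one estimate specific to colorings is deferred to Section~\ref{sec:weighted}.

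\section{Preliminaries}\label{sec:prelim}

Write $[k]=\{1,\dots,k\}$, and let $N(v)$ and $d(v)$ be the neighborhood and degree of $v$. We assume $n,k\geq2$. A \emph{constant} may depend on the fixed parameters, but never on $G$, $n$, or $\eps$. We write $|x|$ for the Euclidean norm of a vector, and $\|\cdot\|$ for the $L^2$ norm of a random variable or the operator norm of a linear map. For $U\subseteq V$, the vector $g_U\in\R^V$ has independent standard Gaussian coordinates on $U$ and is zero elsewhere.

\subsection{List Colorings and Spin Systems}

An \emph{interaction matrix} is a symmetric $k\times k$ matrix $A$ with nonnegative rational entries and no zero row. A \emph{spin system} consists of $A$, a graph $G$, and lists $L(v)\subseteq[k]$. Its partition function is
\[
Z=\sum_{\sigma\in\prod_vL(v)}\ \prod_{uv\in E}A(\sigma_u,\sigma_v).
\]
A list $L$ is \emph{permissive for degree $d$} if for every $\tau\in[k]^d$ some $c\in L$ has $\prod_iA(c,\tau_i)>0$. The system is \emph{permissive} if each $L(v)$ is permissive for degree $d(v)$. List colorings correspond to $A(a,b)=\one(a\neq b)$, and they are permissive when $|L(v)|\geq d(v)+1$.

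For $U\subseteq V$ and weight vectors $w_v\in\R_{\geq0}^k$, let
\[
\mu_{U,w}(\sigma)\ \propto\ \prod_{v\in U}w_v(\sigma_v)\prod_{uv\in E(G[U])}A(\sigma_u,\sigma_v),\qquad\sigma\in[k]^U.
\]

\subsection{Soft Pinnings and Spectral Independence}

Pinning a vertex to color $b$ multiplies the weight vector of each neighbor by $A(b,\cdot)$. A \emph{soft pinning} is, more generally, a vector
\begin{equation}\label{eq:soft}
f(c)=q(c)\sum_{b\in[k]}p(b)A(b,c),
\end{equation}
where $p$ is a probability vector and $q\in[1-\eta,1]^k$. Let $\mathcal F$ be the compact set of all soft pinnings.

A \emph{residual system} is a distribution $\mu_{U,w}$ with
\[
w_v=\one_{L(v)}\prod_{u\in N(v)\setminus U}f_{uv},\qquad f_{uv}\in\mathcal F,
\]
where products are coordinatewise. Each $f\in\mathcal F$ dominates a positive multiple of a row of $A$. Hence, in a permissive system, greedy assignment shows that every residual system is well defined. Conditioning a residual system on the colors of some vertices gives another residual system.

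\begin{definition}\label{def:robust}
A permissive spin system is \emph{$(C,\eta)$-robustly spectrally independent} if every residual system satisfies, for all functions $\varphi_v:[k]\to\R$,
\begin{equation}\label{eq:SI}
\Var\Bigl(\sum_{v\in U}\varphi_v(\sigma_v)\Bigr)\leq C\sum_{v\in U}\Var\bigl(\varphi_v(\sigma_v)\bigr).
\end{equation}
\end{definition}

Ordinary spectral independence is the same requirement with each $f_{uv}$ a row of $A$.

\begin{remark}\label{rem:ising}
Consider the Ising model at inverse temperature $\beta>0$ on a graph whose adjacency matrix has norm at most $(1-\delta)/\tanh\beta$. Under arbitrary external fields, the Glauber dynamics with rate one per site has spectral gap at least $\delta$~\cite{Hayes}. This gives \eqref{eq:SI} with $C=1/\delta$. Complete $(\Delta-1)$-ary trees qualify when $\tanh\beta<1/(2\sqrt{\Delta-1})$. However, the total influence of the root is unbounded once $\tanh\beta>1/(\Delta-1)$. For $\Delta\geq6$ both conditions can hold.
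\end{remark}

\subsection{Flip Dynamics on Trees}\label{subsec:flips}

For a proper coloring $\sigma$ and a pair of colors $\alpha$, an \emph{$\alpha$-tree} is a component of $G[\sigma^{-1}(\alpha)]$ that is a tree. \emph{Flipping} it exchanges its two colors. We use two settings. In a graph with marked vertices, an $\alpha$-tree is \emph{flippable} if it has no marked vertex. In a list-coloring instance, it is flippable if the list of each of its vertices contains $\alpha$.

Order the subsets of $V$ by size, breaking ties in a fixed way. For fixed $\alpha$, the flips of flippable $\alpha$-trees partition the proper colorings into Boolean cubes. The Fourier characters $\chi_S$ of such a cube are indexed by sets $S$ of flippable $\alpha$-trees. Let $Q_{\alpha,T}$ be the orthogonal projection that keeps, on every cube, the characters $\chi_S$ in which $T$ is the first member of $S$. For fixed $\alpha$, these projections are mutually orthogonal under the uniform distribution. Define
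\[
\cL_\alpha=\sum_T\frac{Q_{\alpha,T}}{|T|},\qquad\cL=\sum_\alpha\cL_\alpha .
\]
The operator $-\cL$ generates Mizgerd's \emph{tree dynamics}. We use his three-color inequality.

\begin{theorem}[{\cite[Lemma~2.2]{Mizgerd}}]\label{thm:three}
Let $H$ be a $3$-colorable graph with any set of marked vertices. Under the uniform distribution on its proper $3$-colorings, every real function $F$ satisfies
\[
\|\cL F\|^2\geq\sum_{\alpha,T}\frac{|T|+2-|\partial_HT|}{2|T|^2}\,\|Q_{\alpha,T}F\|^2,
\]
where $\partial_HT$ is the set of edges of $H$ with exactly one end in $T$.
\end{theorem}

\subsection{Poincar\'e Inequalities}

A distribution on $\R^d$ has \emph{gap at least $\gamma$} if $\gamma\Var(F)\leq\E|\nabla F|^2$ for all smooth $F$. A Gaussian of variance at most $1$ has gap at least $1$. Multiplying a density by $e^{\phi}$ and renormalizing divides the gap by at most $e^{\sup\phi-\inf\phi}$. We also need Helffer's criterion.

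\begin{theorem}[\cite{Helffer,Ledoux}]\label{thm:helffer}
Let $\nu\propto e^{-W}$ on $\R^d$, where $W$ is smooth with bounded Hessian. Suppose the law of each coordinate, given any values of the others, has gap at least $\gamma$. Suppose also that the off-diagonal part of $\nabla^2W$ has norm at most $\gamma'<\gamma$ everywhere. Then $\nu$ has gap at least $\gamma-\gamma'$.
\end{theorem}

\section{Gaussian Representation}\label{sec:representation}

This section converts the partition function into a well-conditioned Gaussian integral.

Let $\Psi$ be a finite family of real-analytic functions that are $2\pi$-periodic in each variable and can be evaluated within $\delta$ in time $\poly(1/\delta)$. A \emph{local potential} over $\Psi$ is a function $\Phi=\sum_{v\in V}\psi_v$ on $\R^V$, where $\psi_v$ is a member of $\Psi$ applied to coordinates in $N(v)\cup\{v\}$. For a partition of $V$ into \emph{layers} $V_1,\dots,V_m$, we write $V_{\leq i}$, $V_{<i}$, and $V_{>i}$ for the corresponding unions.

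\begin{definition}\label{def:stable}
A local potential is \emph{$\lambda$-stable} for $V_1,\dots,V_m$ if the following holds for every $i\in[m]$ and $t\in[0,1]$. At each point $x$ supported on $V_{\leq i}$, the $V_i\times V_i$ block of the Hessian of
\[
x\longmapsto\log\E\exp\Phi\bigl(x+\sqrt t\,g_{V_i}+g_{V_{>i}}\bigr)
\]
has norm at most $\lambda$.
\end{definition}

\begin{theorem}\label{thm:representation}
There are $\Psi$, $m$, and $\lambda$, depending only on $A,\Delta,C,\eta$, with the following property. From a spin system as in Theorem~\ref{thm:general}, one can construct in polynomial time a partition into $m$ layers and a $\lambda$-stable local potential $\Phi$ over $\Psi$ such that $Z=\E\,e^{\Phi(g_V)}$.
\end{theorem}

We prove it after two lemmas. The first eliminates one vertex, and the second controls correlations within a layer.

\subsection{Eliminating a Vertex}

Fix $0\leq d\leq\Delta$. Let $\mathcal W_d$ be the compact set of vectors $w=\one_L\prod_{i=1}^sf_i$, where $s+d\leq\Delta$, each $f_i\in\mathcal F$, and $L$ is permissive for degree $s+d$. Summing out a vertex with weight vector $w\in\mathcal W_d$ and $d$ remaining neighbors produces
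\[
\ell_w(\tau)=\sum_{c\in[k]}w(c)\prod_{i=1}^dA(c,\tau_i),\qquad\tau\in[k]^d.
\]
By permissiveness, $\ell_w(\tau)>0$ for every $\tau$.

\begin{lemma}\label{lem:eliminate}
There are trigonometric polynomials $y\mapsto f_i(y;\cdot)\in\mathcal F$, for $i\in[d]$, with strictly positive entries, and a positive function $\rho(w,y)$ on $\mathcal W_d\times\R$, such that
\[
\ell_w(\tau)=\E\Bigl[\rho(w,g)\prod_{i=1}^df_i(g;\tau_i)\Bigr]
\]
for all $w\in\mathcal W_d$ and $\tau\in[k]^d$. Here $g$ is a standard real Gaussian. The function $\rho$ is a trigonometric polynomial in $y$ whose coefficients are rational functions of $w$ without poles on $\mathcal W_d$.
\end{lemma}

\begin{proof}
We first find a finite representation that has room for perturbation. For $\iota=(c,b)\in[k]\times[k]^d$, let
\[
P_\iota(\tau)=\prod_{i=1}^dA(c,\tau_i)\bigl(1-\eta\one(\tau_i=b_i)\bigr).
\]
Each factor is a soft pinning. Define the linear map $T_wx=\sum_{\iota=(c,b)}w(c)x_\iota P_\iota$, with values in the space of functions on $[k]^d$. The constant vector $x^0\equiv(k-\eta)^{-d}$ satisfies $T_wx^0=\ell_w$.

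The map $T_w$ is onto. Indeed, the $k\times k$ matrix with entries $1-\eta\one(a=b)$ has eigenvalues $k-\eta$ and $-\eta$, so its $d$-th tensor power is invertible. The range of $T_w$ therefore contains $w(c)\prod_iA(c,\tau_i)\,h(\tau)$ for every color $c$ and function $h$. Since $\ell_w>0$, it contains the indicator of each $\tau$. By compactness, the least eigenvalue of $T_wT_w^{\top}$ is bounded away from zero on $\mathcal W_d$.

Now choose distinct points $y_\iota$ on the circle $\R/2\pi\mathbb Z$. The parameters $(p,q)$ in \eqref{eq:soft} range over a convex set. For each $i$, take a continuous loop in its relative interior that, at each $y_\iota$, is close to the parameters of the $i$-th factor of $P_\iota$. Approximating this loop by a trigonometric polynomial defines $f_i$. Its entries are positive because $p>0$ and $A$ has no zero row.

Let $\rho_\iota(y)$ be proportional to $(2+\cos(y-y_\iota))^s$, normalized so that $\E\rho_\iota(g)=1$. By taking close enough loops and then a large integer $s$, we can make
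\[
\widetilde P_\iota(\tau)=\E\Bigl[\rho_\iota(g)\prod_if_i(g;\tau_i)\Bigr]
\]
as close to $P_\iota(\tau)$ as we wish. Define $\widetilde T_w$ from the $\widetilde P_\iota$ as before, and set
\[
x(w)=x^0+\widetilde T_w^{\top}\bigl(\widetilde T_w\widetilde T_w^{\top}\bigr)^{-1}\bigl(\ell_w-\widetilde T_wx^0\bigr).
\]
For a close enough approximation, $x(w)$ is defined and positive throughout $\mathcal W_d$. It satisfies $\widetilde T_wx(w)=\ell_w$. Thus $\rho(w,y)=\sum_{\iota=(c,b)}w(c)x_\iota(w)\rho_\iota(y)$ has the required properties.
\end{proof}

The points $y_\iota$ and the coefficients of the loops may be taken rational. Since $\E e^{\mathrm ijg}=e^{-j^2/2}$, all other constants in the construction are explicit and can be computed efficiently to any precision.

\subsection{Correlations Between Distant Vertices}

The next lemma says that distant correlations are small in operator norm. They need not be absolutely summable. Its proof combines the local-to-global bound for block dynamics~\cite{CLV} with the standard argument that a spectral gap implies decay of correlations; compare~\cite{AAVL}.

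\begin{lemma}\label{lem:distant}
For every $\zeta>0$ there is $R=R(\zeta,C,\Delta)$ for which the following holds in every residual system $\mu_{U,w}$. Let $N_1,N_2,\ldots\subseteq U$ have size at most $\Delta$ and pairwise distance greater than $R$. Let $F_i=\sum_{v\in N_i}\varphi_v(\sigma_v)$, where $|\varphi_v|\leq a_i$ for $v\in N_i$. Then
\[
\Bigl|\sum_{i\neq j}\Cov(F_i,F_j)\Bigr|\leq\zeta\sum_ia_i^2.
\]
\end{lemma}

\begin{proof}
For any function $F$, put $h_v=\E[F\mid\sigma_v]-\E F$. Then $\sum_v\Var(h_v)=\Cov(F,\sum_vh_v)$. Cauchy--Schwarz and \eqref{eq:SI} give
\begin{equation}\label{eq:dual}
\sum_v\Var\bigl(\E[F\mid\sigma_v]\bigr)\leq C\Var(F).
\end{equation}

Let $E_S$ denote conditional expectation given the colors outside $S$. Let $S\subseteq U$ contain each vertex independently with probability $p$, and let $\mathcal V(p)$ be the average of $\|F-E_SF\|^2$. Differentiate in $p$, and apply \eqref{eq:dual} to the conditional systems on $S$:
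\[
\mathcal V'(p)=\frac1p\,\E\sum_{v\in S}\|E_{S\setminus\{v\}}F-E_SF\|^2\leq\frac Cp\,\mathcal V(p).
\]
Hence $\mathcal V(p)\geq p^C\mathcal V(1)=p^C\Var(F)$. Fix $p=1/(2\Delta)$, and let $\mathcal B$ be the average of the projections $E_S$. On mean-zero functions, $\mathcal B$ has norm at most $1-p^C$.

Subtract its mean from each $F_i$. Then $\|F_i\|\leq\Delta a_i$, and \eqref{eq:SI} gives $\|\sum_iF_i\|^2\leq C\Delta\sum_ia_i^2$. For every integer $t\geq1$, it follows that
\begin{equation}\label{eq:far}
\Bigl|\sum_{i\neq j}\langle F_i,\mathcal B^tF_j\rangle\Bigr|\leq(1-p^C)^t(C\Delta+\Delta^2)\sum_ia_i^2.
\end{equation}

It remains to remove $\mathcal B^t$. Suppose $F$ depends only on the colors in a set $I$. Then $E_SF=E_{S'}F$, where $S'$ is the union of the components of $G[S]$ that meet $I$. This function depends only on $I'=I\cup S'\cup N(S')$, with neighborhoods taken in $G[U]$. Let $\mathsf A$ be the adjacency matrix of $G[U]$ and let $\Gamma=\sum_{s\geq0}p^s\mathsf A^s$. A union bound over paths gives $\Pr(u\in I')\leq\sum_{v\in I}\Gamma(v,u)$.

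Apply this successively to independent sets $S_1,\dots,S_t$, starting from $I=N_j$. The final set contains $u$ with probability at most $\sum_{v\in N_j}\Gamma^t(v,u)$. If it misses $N_i$, then every projection $E_{S'}$ that was used fixes $F_i$, so
\[
\langle F_i,E_{S_t}\cdots E_{S_1}F_j\rangle=\langle F_i,F_j\rangle.
\]
In all cases the two sides differ by at most $2\Delta^2a_ia_j$. For $i\neq j$, only the powers $\mathsf A^s$ with $s>R$ connect $N_j$ to $N_i$. Since $\|p\mathsf A\|\leq1/2$,
\[
\sum_{i\neq j}\bigl|\langle F_i,F_j\rangle-\langle F_i,\mathcal B^tF_j\rangle\bigr|
\leq2\Delta^3\sum_{s>R}\binom{s+t-1}{s}2^{-s}\sum_ia_i^2.
\]
Choose $t$ so that the coefficient in \eqref{eq:far} is at most $\zeta/2$. Then choose $R$ so that the last coefficient is at most $\zeta/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:representation}}

\begin{proof}
Let $R$ be a constant to be chosen. Greedily partition $V$ into a constant number $m$ of layers, so that vertices in the same layer have distance greater than $R+2$. Let $N^-(v)$ and $N^+(v)$ be the neighbors of $v$ in earlier and later layers.

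Apply Lemma~\ref{lem:eliminate} at $v$ with $d=|N^+(v)|$, and call the resulting functions $\rho_v$ and $f_{vu}$ for $u\in N^+(v)$. Define
\[
w_v(y)=\one_{L(v)}\prod_{u\in N^-(v)}f_{uv}(y_u;\cdot),\qquad
\psi_v(y)=\log\rho_v\bigl(w_v(y),y_v\bigr),\qquad\Phi=\sum_v\psi_v.
\]
This is a local potential over a finite family $\Psi$ that does not depend on $R$.

For $y\in\R^{V_{\leq i}}$, let $Z_i(y)$ be the partition function of the residual system on $V_{>i}$ with soft pinnings $f_{uv}(y_u;\cdot)$. Thus $Z_0=Z$ and $Z_m=1$. Each layer is an independent set, so we may sum out its vertices separately. Lemma~\ref{lem:eliminate} gives
\[
Z_{i-1}(y)=\E\Bigl[\exp\Bigl(\sum_{v\in V_i}\psi_v(y+g_{V_i})\Bigr)Z_i(y+g_{V_i})\Bigr].
\]
By backward induction, $Z_i(y)=\E\exp\sum_{v\in V_{>i}}\psi_v(y+g_{V_{>i}})$. The case $i=0$ is the identity $Z=\E\,e^{\Phi(g_V)}$.

To prove stability, fix $i$ and $y\in\R^{V_{<i}}$. For $z\in\R^{V_i}$, put
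\[
\phi(z)=\sum_{v\in V_i}\psi_v(y+z)+\log Z_i(y+z).
\]
Up to a term independent of $z$, the function in Definition~\ref{def:stable} is $\phi_t(z)=\log\E\,e^{\phi(z+\sqrt t\,g_{V_i})}$.

The variable $z_u$ enters $Z_i$ only through the term $\sum_{v\in N^+(u)}\log f_{uv}(z_u;\sigma_v)$ of the log-weight of $\sigma$. Let $F_u$ be the derivative of this term in $z_u$. With expectations in the residual system,
\[
\partial_u\log Z_i=\E F_u,\qquad\partial_u^2\log Z_i=\E\,\partial_uF_u+\Var(F_u),\qquad
\partial_u\partial_{u'}\phi=\Cov(F_u,F_{u'})\quad(u\neq u').
\]
Hence there is a constant $K\geq1$, independent of $R$, that bounds $|\partial_u\phi|$, $|\partial_u^2\phi|$, and each summand of $F_u$.

Set $\gamma=e^{-\pi K}$, and take $R$ from Lemma~\ref{lem:distant} with $\zeta=\gamma/(2K^2)$. Apply that lemma to the functions $x_uF_u$ for $x\in\R^{V_i}$. It shows that the off-diagonal part of $\nabla^2\phi$ has norm at most $\gamma/2$. In particular $\|\nabla^2\phi\|\leq K+1$, which settles $t=0$.

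For $0<t\leq1$, let $\nu$ have density proportional to $\exp(\phi(z')-|z'-z|^2/(2t))$. By periodicity, $\phi$ varies by at most $\pi K$ in any one coordinate. The one-dimensional conditional laws of $\nu$ therefore have gap at least $\gamma$. By Theorem~\ref{thm:helffer}, $\nu$ has gap at least $\gamma/2$. Finally,
\[
\nabla^2\phi_t(z)=\E_\nu\nabla^2\phi+\Cov_\nu(\nabla\phi).
\]
Applying the gap of $\nu$ to $\langle x,\nabla\phi\rangle$ bounds the norm of this matrix by $\lambda=(K+1)+2(K+1)^2/\gamma$.
\end{proof}

\section{Deterministic Evaluation of the Integral}\label{sec:integration}

Theorem~\ref{thm:general} now reduces to a statement about integrals.

\begin{theorem}\label{thm:integration}
Fix $\Psi$, $\Delta$, $m$, and $\lambda\geq1$. Given $m$ layers and a $\lambda$-stable local potential $\Phi$ over $\Psi$, one can deterministically compute $\log\E\,e^{\Phi(g_V)}$ within additive error $\eps$ in time $\exp\bigl(\log^{O(1)}(n/\eps)\bigr)$.
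\end{theorem}

We define a recursion that approximates this quantity, bound the derivatives of its intermediate values, and then show how to carry it out.

\subsection{The Recursion}

Let $\theta=1/\lceil8\lambda\rceil$ and $J=m/\theta$. For $j\in[J]$, let $U_j=V_{\lceil j\theta\rceil}$, so each layer is listed $1/\theta$ times. Let $P_j$ be the coordinate projection onto $U_j$. Let $\mathcal X_j$ be the space of vectors supported on $U_1\cup\dots\cup U_j$, with $\mathcal X_0=\{0\}$. Define
\[
\Phi_J=\Phi,\qquad\Phi_{j-1}(x)=\log\E\exp\Phi_j\bigl(x+\sqrt\theta\,g_{U_j}\bigr).
\]
Our goal is $\Phi_0(0)$. Stability gives
\begin{equation}\label{eq:block}
\|P_j\nabla^2\Phi_j(x)P_j\|\leq\lambda\qquad\text{for all }x\in\mathcal X_j.
\end{equation}

Let $K\geq1$ now denote a constant bound on all $|\partial_v\Phi|$. Differentiating under the expectation shows that $|\partial_v\Phi_j|\leq K$ as well. It also shows that the second and third derivatives of $\Phi_j$ are bounded by $n^{O(1)}$.

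We first recall F\"ollmer's description of one step. Fix $x\in\mathcal X_{j-1}$. Let $(B_s)_{0\leq s\leq\theta}$ be a standard Brownian motion in $\R^{U_j}$, with filtration $(\mathcal G_s)$. The function $h_s(z)=\log\E\exp\Phi_j(z+B_\theta-B_s)$ solves
\[
\partial_sh_s+\tfrac12\sum_{v\in U_j}\partial_v^2h_s+\tfrac12|P_j\nabla h_s|^2=0,
\]
and its gradient is bounded and Lipschitz. Let $Y_s$ solve $dY_s=P_j\nabla h_s(Y_s)\,ds+dB_s$ with $Y_0=x$. By It\^o's formula, both $M_s=\nabla h_s(Y_s)$ and $h_s(Y_s)-\frac12\int_0^s|P_jM_t|^2dt$ are martingales. Writing $Y^*=Y_\theta$, we obtain
\begin{gather}
Y^*=x+B_\theta+H^*,\qquad H^*=\int_0^\theta P_jM_s\,ds,\qquad M_s=\E[\nabla\Phi_j(Y^*)\mid\mathcal G_s],\label{eq:fixed}\\
\nabla\Phi_{j-1}(x)=\E\,\nabla\Phi_j(Y^*),\qquad
\Phi_{j-1}(x)=\E\Bigl[\Phi_j(Y^*)-\frac12\int_0^\theta|P_jM_s|^2ds\Bigr].\label{eq:value}
\end{gather}

Our recursion iterates a discretized form of \eqref{eq:fixed}. Let $r$ be a positive integer, $N=4^r$, and $s_\ell=\ell\theta/N$. We define functions $\widehat u_j:\mathcal X_j\to\R^V$ and $\widehat\Phi_j:\mathcal X_j\to\R$, starting from $\widehat u_J=\nabla\Phi$ and $\widehat\Phi_J=\Phi$. For $x\in\mathcal X_{j-1}$, set $H^0=0$ and, for $a=0,\dots,r$,
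\begin{equation}\label{eq:iterate}
Y^a=x+B_\theta+H^a,\qquad M^a_\ell=\E[\widehat u_j(Y^a)\mid\mathcal G_{s_\ell}],\qquad
H^{a+1}=\frac\theta N\sum_{\ell=0}^{N-1}P_jM^a_\ell.
\end{equation}
Then let
\begin{equation}\label{eq:output}
\widehat u_{j-1}(x)=\E\,\widehat u_j(Y^r),\qquad
\widehat\Phi_{j-1}(x)=\E\Bigl[\widehat\Phi_j(Y^r)-\frac\theta{2N}\sum_{\ell=0}^{N-1}|P_jM^r_\ell|^2\Bigr].
\end{equation}

The variables in \eqref{eq:iterate} depend only on $x$ and the $N$ increments of $B$. We normalize these increments to a standard Gaussian vector $\xi_j$. Each conditional expectation then integrates out some coordinates of $\xi_j$. By induction, all coordinates of $\widehat u_j$, $M^a_\ell$, and $H^a$ are bounded by $K$.

\begin{lemma}\label{lem:accuracy}
For every $j$ and $x\in\mathcal X_j$, both $|\widehat u_j(x)-\nabla\Phi_j(x)|$ and $|\widehat\Phi_j(x)-\Phi_j(x)|$ are at most $n^{O(1)}2^{-r}$.
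\end{lemma}

\begin{proof}
Let $\delta_j$ be the supremum of these errors, so $\delta_J=0$. Since $M_s$ is a martingale and $|M_s|\leq K\sqrt n$,
\begin{equation}\label{eq:grid}
\sum_\ell\int_{s_\ell}^{s_{\ell+1}}\|M_s-M_{s_\ell}\|^2ds\leq\frac\theta N\sum_\ell\|M_{s_{\ell+1}}-M_{s_\ell}\|^2\leq\frac{\theta K^2n}N.
\end{equation}
The points $Y^a$ and $Y^*$ lie in $\mathcal X_j$, and their difference $H^a-H^*$ is supported on $U_j$. Conditional expectation is a contraction in $L^2$. Thus \eqref{eq:block}, \eqref{eq:fixed}, and \eqref{eq:grid} give
\[
\|H^{a+1}-H^*\|\leq\theta\lambda\|H^a-H^*\|+\theta\delta_j+\theta K\sqrt{n/N}.
\]
As $\theta\lambda\leq1/8$ and $\|H^*\|\leq K\sqrt n$, we get $\|Y^r-Y^*\|\leq n^{O(1)}(\delta_j+2^{-r})$.

Both $\Phi_j$ and $\nabla\Phi_j$ are $n^{O(1)}$-Lipschitz. A bound of the same form therefore holds for $\widehat\Phi_j(Y^r)-\Phi_j(Y^*)$, for $\widehat u_j(Y^r)-\nabla\Phi_j(Y^*)$, and for $M^r_\ell-M_{s_\ell}$. Compare \eqref{eq:value} with \eqref{eq:output}, using \eqref{eq:grid} and the bound $K\sqrt n$ for the quadratic terms. This yields $\delta_{j-1}\leq n^{O(1)}(\delta_j+2^{-r})$. The lemma follows because $J$ is constant.
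\end{proof}

From now on, $r=\Theta(\log(n/\eps))$ with a sufficiently large constant. In particular,
\[
|\widehat\Phi_0(0)-\Phi_0(0)|\leq\eps/2.
\]

\subsection{Regularity of the Iterates}

Let $F:\R^d\to\R^{d'}$ be smooth. Regard $\nabla^sF(x)$ as a linear map $(\R^d)^{\otimes s}\to\R^{d'}$, where the tensor product has its Euclidean norm. Define
\[
|F|_s=\sup_x\|\nabla^sF(x)\|,\qquad\|F\|_\rho=\sum_{s\geq1}\frac{\rho^s}{s!}|F|_s.
\]
For scalar $F$, the quantity $|F|_s$ bounds the Euclidean norm of the entire tensor of $s$-th derivatives. We call $F$ \emph{regular} if $\|F\|_\rho\leq1$ for a constant $\rho>0$. This constant must not depend on $n$, $r$, or the dimensions.

The chain rule expresses $\nabla^s(F'\circ F)$ as a sum over partitions of $[s]$. Up to a permutation of tensor factors, a partition with block sizes $s_1,\dots,s_t$ contributes
\[
\nabla^tF'\circ(\nabla^{s_1}F\otimes\dots\otimes\nabla^{s_t}F).
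\]
Operator norms multiply under tensor products. Summing over partitions gives
\begin{equation}\label{eq:chain}
\|F'\circ F\|_\rho\leq\sum_{t\geq1}\frac{|F'|_t}{t!}\,\|F\|_\rho^t,
\end{equation}
where the $t$-th term accounts for the partitions with $t$ blocks.

Also, $\|F\|_{c\rho}\leq c\|F\|_\rho$ for $0<c\leq1$. Hence a constant number of sums, pairings, and compositions preserves regularity. Integrating out some variables does not increase any $|F|_s$.

\begin{lemma}\label{lem:regular}
Each $\widehat u_j$ is regular on $\mathcal X_j$. The maps $Y^a$, $H^a$, and $M^a_\ell$ in \eqref{eq:iterate} are regular functions of $(x,\xi_j)$, uniformly in $a$ and $\ell$.
\end{lemma}

\begin{proof}
We use downward induction on $j$.

Each coordinate $\partial_v\Phi$ of $\widehat u_J$ depends on a set $I_v$ of at most $(\Delta+1)^2$ variables, and each variable lies in at most $(\Delta+1)^2$ such sets. Analyticity and periodicity give $|\partial_v\Phi|_s\leq s!\kappa^s$ for a constant $\kappa$. For a tensor $X$ of order $s$, let $X_v$ be its restriction to $I_v^s$. Then
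\[
|\nabla^s\widehat u_J\,X|^2\leq(s!\kappa^s)^2\sum_v|X_v|^2\leq(s!\kappa^s)^2(\Delta+1)^2|X|^2.
\]
Thus $\widehat u_J$ is regular.

Suppose now that $\|\widehat u_j\|_\rho\leq1$ for a constant $0<\rho\leq1$. We first transfer \eqref{eq:block} to $\widehat u_j$. The error $\mathcal E=\widehat u_j-\nabla\Phi_j$ has second derivative at most $n^{O(1)}$ on $\mathcal X_j$. Taylor's formula with step $2^{-r/2}$ and Lemma~\ref{lem:accuracy} give
\[
|\mathcal E|_1\leq2^{1+r/2}\sup|\mathcal E|+2^{-r/2}|\mathcal E|_2\leq n^{O(1)}2^{-r/2}\leq\lambda.
\]
Consequently,
\begin{equation}\label{eq:approxblock}
\|P_j\nabla\widehat u_jP_j\|\leq2\lambda\quad\text{on }\mathcal X_j.
\end{equation}
This bound does not involve $\rho$, which is why one step size $\theta$ works at every level.

Set $b=\rho^2/16$ and $\rho'=\rho b/8$. We claim that $\|H^a\|_{\rho'}\leq b$ for all $a$. This is clear for $a=0$; assume it for some $a$. The linear map $(x,\xi_j)\mapsto x+B_\theta$ has norm at most $2$, so
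\[
\|Y^a\|_{\rho'}\leq2\rho'+b\leq2b\leq\rho.
\]

Expand the derivatives of $P_j\widehat u_j(Y^a)$ by the chain rule. We have $|\widehat u_j|_1\leq1/\rho$, and $H^a$ takes values in $\R^{U_j}$. By \eqref{eq:approxblock}, the partitions with one block contribute at most $2\rho'/\rho+2\lambda b$. By \eqref{eq:chain}, the remaining partitions contribute at most
\[
\sum_{t\geq2}\frac{|\widehat u_j|_t}{t!}(2b)^t\leq(2b/\rho)^2.
\]
Since $H^{a+1}$ is $\theta$ times an average of conditional expectations of $P_j\widehat u_j(Y^a)$,
\[
\|H^{a+1}\|_{\rho'}\leq\frac{2\rho'}\rho+2\theta\lambda b+\frac{4b^2}{\rho^2}\leq\frac b4+\frac b4+\frac b4<b.
\]
This proves the claim.

Finally, \eqref{eq:chain} gives $\|\widehat u_j(Y^a)\|_{\rho'}\leq1$. The same bound passes to $M^a_\ell$ and $\widehat u_{j-1}$. There are $J=O(1)$ levels, so all radii are constants.
\end{proof}

\subsection{Truncation to Low Degree}

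Let $\xi$ be a standard Gaussian vector in $\R^{n'}$. Let $\Pi_D$ be the orthogonal projection onto polynomials in $\xi$ of degree at most $D$. For a bounded function $F(\xi)$, viewed as a multiplication operator, write
\[
[F]_D=\Pi_DF\,\Pi_D.
\]
In the orthonormal Hermite basis, this is a matrix with at most $(n'+1)^D$ rows. Its entry at the constant polynomial is $\E F$. We regard complex-valued functions as maps to $\R^2$.

\begin{lemma}\label{lem:band}
Let $F$ be a regular scalar function with $|F|\leq1$. For $D\geq2$ and $0<\delta<1/2$, we have $\|(I-\Pi_{D'})F\,\Pi_D\|\leq\delta$ for some $D'$ with
\[
\sqrt{D'}=\sqrt D+O(\log(D/\delta)).
\]
\end{lemma}

\begin{proof}
It suffices to treat real $F$. Choose a constant $\kappa\geq1$ with $|F|_s\leq s!\kappa^s$ for all $s$. Let $f$ and $h$ be unit vectors in the spans of the Hermite polynomials of total degrees $d$ and $e$, respectively, where $e>d$. Put
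\[
c_{p,q}=\E\bigl\langle\nabla^{p+q}F,\ \nabla^ph\otimes\nabla^qf\bigr\rangle.
\]
We want to bound $c_{0,0}=\E[Fhf]$.

Let $\mathcal N=\sum_i(\xi_i\partial_i-\partial_i^2)$, which multiplies each Hermite polynomial by its degree. For polynomials $h',f'$ and a function $F'$ that is bounded with bounded gradient, Gaussian integration by parts gives
\[
\E\bigl[F'(f'\mathcal Nh'-h'\mathcal Nf')\bigr]=\E\bigl[f'\langle\nabla F',\nabla h'\rangle-h'\langle\nabla F',\nabla f'\rangle\bigr].
\]
Apply this to the entries of $\nabla^{p+q}F$, $\nabla^ph$, and $\nabla^qf$. The last two have Hermite degrees $e-p$ and $d-q$, so
\begin{equation}\label{eq:ladder}
(e-d-p+q)\,c_{p,q}=c_{p+1,q}-c_{p,q+1}.
\end{equation}
Moreover, $\|\nabla^ph\|^2\leq e^p$ and $\|\nabla^qf\|^2\leq e^q$. By Cauchy--Schwarz, $|c_{p,q}|\leq s!(\kappa\sqrt e)^s$ when $p+q=s$.

If $2s\leq e-d$, then $s$ applications of \eqref{eq:ladder} give
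\[
|c_{0,0}|\leq\Bigl(\frac4{e-d}\Bigr)^ss!\,(\kappa\sqrt e)^s\leq\Bigl(\frac{4\kappa s}{\sqrt e-\sqrt d}\Bigr)^s.
\]
Taking $s=\lfloor(\sqrt e-\sqrt d)/(8\kappa)\rfloor$ yields $|c_{0,0}|\leq2^{-s}$. Summing over the pairs of degrees,
\[
\|(I-\Pi_{D'})F\,\Pi_D\|\leq2(D+1)\sum_{e>D'}2^{-(\sqrt e-\sqrt D)/(8\kappa)}.
\]
There are $O(\sqrt D+i)$ integers $e$ with $i\leq\sqrt e-\sqrt D<i+1$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:product}
Let $F_1,\dots,F_t$ be scalar functions with $|F_i|\leq1$, regular with a common constant. For $D\geq2$ and $0<\delta<1/2$, there is $D'$ with
\[
\sqrt{D'}=\sqrt D+O(t\log(tD/\delta))
\]
such that $[F_1\cdots F_t]_D$ can be computed within $\delta$ in operator norm from approximations of the $[F_i]_{D'}$ within $\delta/(8t)$.
\end{lemma}

\begin{proof}
Let $D_0=D$. Use Lemma~\ref{lem:band} to choose increasing degrees $D_i$ with
\[
\|(I-\Pi_{D_i})F_i\Pi_{D_{i-1}}\|\leq\delta/(2t),
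\]
and put $D'=D_t$. Inserting these projections between the factors of $\Pi_DF_t\cdots F_1\Pi_D$ changes it by at most $\delta/2$. The result is a product of submatrices of the $[F_i]_{D'}$, each of norm at most one. Using their approximations adds at most $(1+\delta/(8t))^t-1\leq\delta/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:integration}}

\begin{proof}
By Lemma~\ref{lem:accuracy}, it suffices to compute $\widehat\Phi_0(0)$ within $\eps/2$.

Unroll \eqref{eq:iterate} and \eqref{eq:output}. At level $j$, the argument $x$ becomes a function of $\xi_1,\dots,\xi_{j-1}$, and the expectations act only on $\xi_j$. Every scalar in the resulting formula is thus a function of $\xi=(\xi_1,\dots,\xi_J)$, which has $n'\leq JnN=\poly(n/\eps)$ coordinates.

Each argument at which $\Phi$ or $\nabla\Phi$ is evaluated is a composition of $J$ maps $Y^a$, one from each level. By Lemma~\ref{lem:regular}, its coordinates have the form $b(\xi)+H(\xi)$. Here $b$ is an explicit linear form of norm at most one, and $H$ is regular and bounded by a constant. The coordinates of each $M^a_\ell$ are likewise bounded and regular in $\xi$.

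The formula therefore has depth $T=O(r)^J=\log^{O(1)}(n/\eps)$ and uses four operations:
\begin{enumerate}
\item a linear combination of $\poly(n/\eps)$ earlier variables, with bounded coefficients;
\item integration over some coordinates of $\xi$;
\item the square of a bounded regular variable;
\item $\psi(b_1+H_1,\dots,b_p+H_p)$, where $\psi$ is a member of $\Psi$ or a first partial derivative of one, and the $b_i,H_i$ are as above.
\end{enumerate}

A \emph{request} $(F,D,\delta)$ asks for $[F]_D$ within $\delta$ in operator norm. We show that each request can be answered from requests for the inputs of $F$, with parameters $D',\delta'$ satisfying
\begin{equation}\label{eq:requests}
\log\frac1{\delta'}\leq\log\frac1\delta+O\Bigl(\log\frac n\eps+\log\log\frac1\delta\Bigr),\qquad
\sqrt{D'}\leq\sqrt D+O\Bigl(\log^2\frac D\delta\Bigr).
\end{equation}

Operation 1 is immediate from linearity.

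For operation 2, let $\xi'$ be the coordinates that remain. The matrix $[\E(F\mid\xi')]_D$ is block diagonal, with one block for each Hermite polynomial in the integrated coordinates. If that polynomial has degree $d$, the block is the principal submatrix of $[F]_D$ on polynomials in $\xi'$ of degree at most $D-d$. Neither the degree nor the error increases.

Operation 3 follows from Lemma~\ref{lem:product} after rescaling.

For operation 4, expand $\psi$ in its Fourier series. The coefficients decay exponentially, so their absolute sum is constant, and frequencies of size $O(\log(1/\delta))$ suffice. Riemann sums compute them to the required precision in time $\poly(1/\delta)$. Each term is a product of $O(\log(1/\delta))$ factors $e^{\pm\mathrm ib_i}$ and $e^{\pm\mathrm iH_i}$. These are regular and have modulus one, so Lemma~\ref{lem:product} reduces the request to requests for the factors.

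The entries of the matrix of $e^{\pm\mathrm ib_i}$ are products of explicit one-dimensional Gaussian integrals. For $e^{\pm\mathrm iH_i}$, choose a constant $K'\geq\sup|H_i|$ and write
\[
e^{\pm\mathrm iH_i}=\sum_{s\geq0}\frac{(\pm\mathrm iK')^s}{s!}\,(H_i/K')^s.
\]
The coefficients have absolute sum $e^{K'}$, and $O(\log(1/\delta))$ terms suffice. A second use of Lemma~\ref{lem:product} proves \eqref{eq:requests}.

Start with the request $(\widehat\Phi_0(0),2,\eps/2)$. After at most $T$ applications of \eqref{eq:requests}, both $\log(1/\delta)$ and $D$ are polynomial in $T$ and $\log(n/\eps)$. Every matrix consequently has $\exp(\log^{O(1)}(n/\eps))$ entries. The number of requests is at most $\poly(n/\eps)^T$, which has the same form. Arithmetic with polylogarithmically many bits keeps the rounding error in each request below a small fraction of $\delta$. This gives the stated running time.
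\end{proof}

\subsection{Proofs of Theorems~\ref{thm:colorings} and~\ref{thm:general}}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Construct $\Phi$ by Theorem~\ref{thm:representation}. Compute $\log Z$ within $\eps/2$ by Theorem~\ref{thm:integration}, and exponentiate.
\end{proof}

For colorings we need one further estimate, which is proved in Section~\ref{sec:weighted}.

\begin{lemma}\label{lem:weighted}
Let $G$ have maximum degree at most $\Delta$. Let $w_v\in[0,1]^k$ satisfy $\sum_cw_v(c)\geq d(v)+1/2$ for every $v$. Then the distribution on proper colorings proportional to $\prod_vw_v(\sigma_v)$ satisfies \eqref{eq:SI} with $C=2k3^\Delta$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:colorings}]
A list-coloring instance with $|L(v)|\geq d(v)+1$ is permissive. Let $\eta=1/(2k\Delta)$. A soft pinning has $f(c)=q(c)(1-p(c))\in[0,1]$, and so
\[
\sum_c(1-f(c))\leq1+k\eta.
\]
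In a residual system on $U$, a vertex $v$ with $s$ neighbors outside $U$ therefore has
\[
\sum_cw_v(c)\geq|L(v)|-s(1+k\eta)\geq(d(v)-s)+\tfrac12.
\]
Lemma~\ref{lem:weighted} applies to $G[U]$. Hence the instance is $(2k3^\Delta,\eta)$-robustly spectrally independent, and Theorem~\ref{thm:general} gives the algorithm.
\end{proof}

\section{Handling Weighted Colors}\label{sec:weighted}

It remains to prove Lemma~\ref{lem:weighted}. We first extend the tree-flip inequality to lists, and then obtain weights by choosing the lists at random. We may assume $k\geq3$ in the flip arguments, by adding colors of weight zero.

\subsection{Flips for List Colorings}

The following lemma repeats Mizgerd's summation over triples of colors, with marked vertices encoding the lists.

\begin{lemma}\label{lem:lists}
Let $\Lambda$ be lists that admit a proper coloring of $G$. Under the uniform distribution on proper $\Lambda$-colorings, every $F$ satisfies
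\[
\|\cL F\|^2\geq\sum_{\alpha,T}\frac{\sum_{v\in T}(|\Lambda(v)|-d(v))}{2|T|^2}\,\|Q_{\alpha,T}F\|^2.
\]
\end{lemma}

\begin{proof}
Form $G^+$ by adding a clique of marked vertices $z_1,\dots,z_k$, and joining $z_c$ to $v$ whenever $c\notin\Lambda(v)$. A proper $k$-coloring of $G^+$ is a proper $\Lambda$-coloring together with a permutation of the color names. The two notions of flippable tree agree under this correspondence. Extend $F$ so that it ignores the permutation. Since $k-d_{G^+}(v)=|\Lambda(v)|-d(v)$, it suffices to work on $G^+$.

For a triple of colors $\Gamma$, let $\cL_\Gamma=\sum_{\alpha\subset\Gamma}\cL_\alpha$. For disjoint pairs $\alpha,\beta$, the positive semidefinite operators $\cL_\alpha$ and $\cL_\beta$ commute, so their product is positive semidefinite. Each pair lies in $k-2$ triples. Hence
\[
\|\cL F\|^2\geq\sum_\Gamma\|\cL_\Gamma F\|^2-(k-3)\sum_\alpha\|\cL_\alpha F\|^2.
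\]

Condition on $\sigma^{-1}(\Gamma)$ and all colors outside this set, and apply Theorem~\ref{thm:three}. Every edge leaving an $\alpha$-tree $T$ is counted for exactly one triple $\Gamma\supset\alpha$. The coefficient of $\|Q_{\alpha,T}F\|^2$ is therefore
\[
\frac{(k-2)(|T|+2)-|\partial_{G^+}T|-2(k-3)}{2|T|^2}
=\frac{\sum_{v\in T}(k-d_{G^+}(v))}{2|T|^2}.
\]
The equality uses $\sum_{v\in T}d_{G^+}(v)=2(|T|-1)+|\partial_{G^+}T|$.
\end{proof}

We also need connectivity, for which the usual induction for Kempe changes suffices.

\begin{lemma}\label{lem:connected}
If $|\Lambda(v)|\geq d(v)+1$ for every $v$, then flips of flippable trees connect all proper $\Lambda$-colorings.
\end{lemma}

\begin{proof}
Fix a vertex $v$. By induction, the restrictions of two colorings to $G-v$ are joined by such flips. We lift each flip to $G$.

Let $T$ be a flippable $\{a,b\}$-tree in $G-v$. If $T$ is also a two-colored component in $G$, flip it. Otherwise we may assume that $v$ has color $a$ and has a $b$-colored neighbor in $T$.

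If some color of $\Lambda(v)\setminus\{a\}$ is absent from $N(v)$, give it to $v$ by a singleton flip, and then flip $T$. If there is no such color, the bound on $|\Lambda(v)|$ forces the neighbors of $v$ to use the colors of $\Lambda(v)\setminus\{a\}$ once each, and no others. Then $b\in\Lambda(v)$ and $v$ has exactly one $b$-colored neighbor. So $T\cup\{v\}$ is a flippable tree, and we flip it.

After all flips are lifted, at most one singleton flip corrects the color of $v$.
\end{proof}

\subsection{Averaging over Random Lists}

Related uses of auxiliary randomness in a Bochner inequality appear in~\cite{Boban}. Here the variance introduced by the random lists can be charged directly to the trees that they block.

\begin{proof}[Proof of Lemma~\ref{lem:weighted}]
Let $\mu$ be the weighted distribution and draw $\sigma\sim\mu$. Put $\sigma_v$ in $\Lambda(v)$, and add each other color $c$ independently with probability $w_v(c)$. The probability of a compatible pair $(\sigma,\Lambda)$ is proportional to
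\[
\prod_v\ \prod_{c\in\Lambda(v)}w_v(c)\prod_{c\notin\Lambda(v)}(1-w_v(c)).
\]
Thus, given $\Lambda$, the coloring $\sigma$ is uniform among the proper $\Lambda$-colorings.

We indicate dependence on the lists by a superscript. For a function $F$ of $\sigma$, define
\[
\overline{\cL}F=\E[\cL^\Lambda F\mid\sigma],\qquad e_{\alpha,T}=\E\bigl[(Q^\Lambda_{\alpha,T}F)^2\bigr].
\]
The operator $\overline\cL$ is self-adjoint and positive semidefinite on $L^2(\mu)$. It satisfies
\begin{equation}\label{eq:averaged}
\langle F,\overline\cL F\rangle=\sum_{\alpha,T}\frac{e_{\alpha,T}}{|T|},\qquad
\|\overline\cL F\|^2=\E\bigl[(\cL^\Lambda F)^2\bigr]-\E\Var(\cL^\Lambda F\mid\sigma).
\end{equation}
We bound the last two terms separately.

\smallskip\noindent\emph{The second moment.}
Given $\sigma$, the value $Q^\Lambda_{\alpha,T}F$ depends only on which lists contain the colors of $\alpha$. When it is nonzero, every $v\in T$ has $\sigma_v\in\alpha\subseteq\Lambda(v)$. The other colors enter $\Lambda(v)$ independently of that value. Averaging Lemma~\ref{lem:lists} therefore gives
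\begin{equation}\label{eq:gain}
\E\bigl[(\cL^\Lambda F)^2\bigr]\geq\sum_{\alpha,T}\frac{e_{\alpha,T}}{2|T|^2}\sum_{v\in T}\Bigl(2+\sum_{c\notin\alpha}w_v(c)-d(v)\Bigr).
\end{equation}

\smallskip\noindent\emph{The conditional variance.}
For $b\neq\sigma_v$, let $\delta_{v,b}$ be the value of $\cL^\Lambda F(\sigma)$ with $b\in\Lambda(v)$, minus its value with $b\notin\Lambda(v)$. The Efron--Stein inequality gives
\begin{equation}\label{eq:ES}
\E\Var(\cL^\Lambda F\mid\sigma)\leq\sum_{v,b}(1-w_v(b))\,\E\bigl[\one(b\in\Lambda(v)\setminus\{\sigma_v\})\,\delta_{v,b}^2\bigr].
\end{equation}

Suppose $b\in\Lambda(v)\setminus\{\sigma_v\}$. Let $\alpha=\{\sigma_v,b\}$, and let $T$ be the $\alpha$-component containing $v$. Deleting $b$ from $\Lambda(v)$ has no effect on $\cL^\Lambda F(\sigma)$ unless $T$ is a flippable tree. In that case its only effect is to make $T$ unflippable.

On the $\alpha$-cube determined by $\sigma$ and $\Lambda$, this changes the multiplier of $\chi_S$ only if $T$ is the first member of $S$. The multiplier then drops by an amount in $[0,1/|T|]$. Let $R_{\alpha,T}$ be the resulting change in $\cL_\alpha^\Lambda F$, defined by these multipliers on the whole cube, and set it to zero on cubes where $T$ is not a flippable tree. By Parseval's identity,
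\[
\E R_{\alpha,T}^2\leq e_{\alpha,T}/|T|^2.
\]

On the half-cube where $\sigma_v\neq b$, we have $\delta_{v,b}=R_{\alpha,T}$. Flipping $T$ negates $R_{\alpha,T}$, so this half-cube carries exactly half of its second moment. Thus \eqref{eq:ES} yields
\begin{equation}\label{eq:loss}
\E\Var(\cL^\Lambda F\mid\sigma)\leq\sum_{\alpha,T}\frac{e_{\alpha,T}}{2|T|^2}\sum_{v\in T}\sum_{b\in\alpha}(1-w_v(b)).
\end{equation}

\smallskip\noindent\emph{The spectral gap.}
Subtract \eqref{eq:loss} from \eqref{eq:gain}. By \eqref{eq:averaged},
\[
\|\overline\cL F\|^2\geq\sum_{\alpha,T}\frac{e_{\alpha,T}}{2|T|^2}\sum_{v\in T}\Bigl(\sum_cw_v(c)-d(v)\Bigr)\geq\frac14\langle F,\overline\cL F\rangle.
\]
Every nonzero eigenvalue of $\overline\cL$ is therefore at least $1/4$.

With positive probability, every $\Lambda(v)$ equals the support of $w_v$, which has at least $d(v)+1$ colors. A function in the kernel of $\overline\cL$ is invariant under all tree flips for these lists. By Lemma~\ref{lem:connected}, it is constant. Hence
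\begin{equation}\label{eq:gap}
\Var(F)\leq4\langle F,\overline\cL F\rangle.
\end{equation}

\smallskip\noindent\emph{Additive functions.}
Now let $F=\sum_v\varphi_v(\sigma_v)$. For a flippable $\alpha$-tree $T$ with $\alpha=\{a,b\}$, the value $Q^\Lambda_{\alpha,T}F$ is half the difference between $F$ before and after flipping $T$. By Cauchy--Schwarz, its square is at most $\frac{|T|}4\sum_{v\in T}(\varphi_v(a)-\varphi_v(b))^2$. Writing $\mu_v$ for the marginal at $v$, we deduce from \eqref{eq:averaged} and \eqref{eq:gap} that
\begin{equation}\label{eq:additive}
\Var(F)\leq\sum_v\sum_{a,b}\mu_v(a)\,w_v(b)\,(\varphi_v(a)-\varphi_v(b))^2.
\end{equation}

To compare $w_v$ with $\mu_v$, consider the weighted distribution on $G-v$. Given all other colors, a neighbor of $v$ has available weight at least $3/2$, so it takes color $b$ with probability at most $2/3$. The probability $\pi_b$ that $b$ is absent from $N(v)$ is thus at least $3^{-\Delta}$. It follows that
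\[
\mu_v(b)=\frac{w_v(b)\pi_b}{\sum_cw_v(c)\pi_c}\geq\frac{w_v(b)}{k3^\Delta}.
\]
Substituting this in \eqref{eq:additive} gives $\Var(F)\leq2k3^\Delta\sum_v\Var(\varphi_v(\sigma_v))$.
\end{proof}

\section{Conclusions}

The main remaining question is whether there is an $\mathsf{FPTAS}$ for all $k\geq\Delta+1$. Our method loses in two places. Nesting the iterations makes the exponent of the logarithm depend on $k$ and $\Delta$. Storing all Hermite coefficients up to a polylogarithmic degree takes quasi-polynomial space even for a single level. An absolute exponent would be a natural first improvement.

A second question is whether ordinary spectral independence suffices in Theorem~\ref{thm:general}. We need soft pinnings because Lemma~\ref{lem:eliminate} moves continuously from one boundary condition to another.

\section*{AI Use Disclosure}

This paper, including its proofs, was produced by an AI system.

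\end{document}
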